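\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,parskip,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}

\title{Interaction Graph Recovery by Weighted Score Matching:\\
Short Proofs through Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the edge-recovery theorem of Fan, Feng, Leng
and Wu for partially penalized weighted score matching (P-WSM), with
its assumptions, constants, and probability bound unchanged. Projecting
any candidate onto the true edges lowers the profiled objective. This
one inequality yields existence, uniqueness, and the absence of false
edges, with no dual witness. Projection also gives a direct proof that
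penalizing the main effects can produce a false edge, for wider ranges
of interaction strength and tuning than originally stated. For density
estimation at fixed dimension, we recover their weighted
Fisher-divergence rate by a single argument for both bases.
\end{abstract}

\section{Introduction}

For continuous variables confined to a box, a pairwise expansion of the
log density describes both the joint law and its conditional
independences. Two variables are joined by an edge when their bivariate
component is nonzero. Score matching \citep{hyv} fits such expansions
through a quadratic loss, and weights that vanish on the boundary adapt
it to restricted supports \citep{yu,liu}.

\citet{fan} study the estimator P-WSM, which adds a group penalty on
the bivariate components only. Their Theorem~2, which we take as their
main theorem, shows that P-WSM has a unique solution with exactly the
true edges, even though the dimension and sieve may grow and the
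empirical Gram matrix may be singular. They also exhibit a density for
which P-WSM succeeds and the fully penalized estimator, Joint-WSM,
fails, and they bound the risk of the unpenalized fit.

Their graph arguments, the only proofs of these results known to us,
use the primal--dual witness method \citep{wain}. One solves a
restricted problem, extracts a subgradient, extends it to the inactive
blocks, verifies strict feasibility, and shows separately that strict
feasibility constrains every minimizer. The general theory of
\citet{lee}, which permits unpenalized coordinates, follows the same
steps. Earlier selection results for score matching include
\citet{lin} and \citet{jan}, and necessary conditions for selection
appear in \citet{zhao} and \citet{bach}. We compare objective values
directly. The closest precedents are the projection argument of
\citet{tropp04} for basis pursuit and the perturbation argument of
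\citet[Lemma~6]{tropp06} for the lasso.

\noindent\textbf{Contributions.}
We simplify the main theorem and the two accompanying results.

First, we derive edge recovery from one identity and one inequality.
The identity expresses the error in the profiled Hessian exactly, so
no matrix inverse has to be perturbed. The inequality states that
projection onto the true edges decreases the objective, and it replaces
the entire witness construction.

Second, we separate P-WSM from Joint-WSM by moving each estimator along
a recentered interaction. This proof uses no Schur complements,
whitening, or subgradients.

Third, for the density bound, we absorb the boundary weight into the
sieve function. The two analytic estimates needed then come from one
orthogonal expansion.

Section~\ref{sec:model} defines the estimators,
Section~\ref{sec:results} states the results, and
Section~\ref{sec:conclusion} concludes. The appendices contain complete
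proofs, which assume no result of \citet{fan}.

\section{Weighted score matching: model and estimators}
\label{sec:model}

\subsection{Pairwise model and sieve}

We observe $n$ independent vectors with positive density $p_0$ on
$\mathcal X^p$, where $\mathcal X$ is a compact interval. Up to a
constant, $\log p_0$ is a sum of univariate and bivariate components,
each with zero Lebesgue integral in each of its arguments. Let
$\mathcal E$ be the set of all pairs, and let $E\subseteq\mathcal E$
index the nonzero bivariate components.

Fix linearly independent centered functions $L_1,\dots,L_d$. The vector
$\psi$ lists the $D=pd+|\mathcal E|d^2$ features $L_r(x_i)$ and
$L_r(x_i)L_{r'}(x_j)$. A coefficient $\theta=(\beta,\gamma)$ defines
the sieve function
\[
 f=\psi^\top\theta=\sum_if_i+\sum_{e\in\mathcal E}f_e,
\]
where the main effect $f_i$ has coefficient $\beta_i\in\mathbb R^d$ and
the interaction $f_e$ has coefficient $\gamma_e\in\mathbb R^{d^2}$.
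Additive constants in $f$ are ignored.

\subsection{Loss and penalties}

Let $g_i=g_i(x_i)\ge0$ vanish at the endpoints of $\mathcal X$. For a
law $P$, put
\[
 \langle f,\varphi\rangle_P
 =\int\sum_ig_i\,\partial_if\,\partial_i\varphi\,dP,
 \qquad \|f\|_P^2=\langle f,f\rangle_P.
\]
The subscripts $0$ and $n$ stand for the true law and the empirical law
$P_n$. The loss is
\[
 M_n(\theta)=\tfrac12\|f\|_n^2+P_n\sum_i\partial_i(g_i\partial_if)
 =\tfrac12\theta^\top\widehat\Gamma\theta+\widehat\rho^\top\theta .
\]
P-WSM and Joint-WSM minimize $M_n+\lambda N$ with, respectively,
\[
 N(f)=\sum_e\|f_e\|_n
 \qquad\text{and}\qquad
 N(f)=\sum_i\|f_i\|_n+\sum_e\|f_e\|_n .
\]
Split $\Gamma=\E\widehat\Gamma=
\left(\begin{smallmatrix}A&B\\B^\top&C\end{smallmatrix}\right)$
according to $(\beta,\gamma)$, let $S=C-B^\top A^{-1}B$, and use hats
for the empirical versions. Features with no common variable are
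orthogonal under every law. Hence $A$ and $\widehat A$ are block
diagonal, and $B_{i,e}=\widehat B_{i,e}=0$ unless $i\in e$. Note also
that $\|f_e\|_n=\|\gamma_e\|_{\Phi_e}
:=(\gamma_e^\top\Phi_e\gamma_e)^{1/2}$, where $\Phi_e=\widehat C_{ee}$.

\section{Theoretical results}
\label{sec:results}

\subsection{Density estimation}

The unpenalized fit $\hat f$ has coefficient
$-\widehat\Gamma^{-1}\widehat\rho$ if $\widehat\Gamma\succ0$, and is
zero otherwise. Its weighted Fisher divergence from $p_0$ is
$\|\hat f-\log p_0\|_0^2$.

\begin{theorem}[Density risk; \citealp{fan}, Theorem~1]
\label{th:density}
Let $p$ be fixed, $\mathcal X=[-\pi,\pi]$, and
$g_i(x)=(1-|x|/\pi)^2$. Let $(L_r)$ be either
$\sin x,\cos x,\sin2x,\cos2x,\dots$ or the centered versions of
$(x/\pi)^r$. Assume that the main effects and interactions of
$\log p_0$ have expansions with coefficients $O(r^{-\nu_1})$ and
$O\{(rr')^{-\nu_2}\}$, where $\nu_1,\nu_2>3$. If
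$d^4\log(eD)=o(n)$, then
\[
 \|\hat f-\log p_0\|_0^2
 =O_p\bigl(d^2D/n+d^{-2(\nu_1-2)}+d^{-2(\nu_2-2)}\bigr).
\]
\end{theorem}

Appendix~\ref{app:density} keeps the original outline of Gram
concentration followed by a variance bound. It replaces the four
basis-specific estimates used there by one expansion.

\subsection{Edge recovery for P-WSM}

In this subsection every quantity may depend on $n$. The following
conditions restate Assumption~3 of \citet{fan} at an arbitrary
confidence level.

\begin{assumption}[Recovery conditions]
\label{ass}
Let $p\ge2$, $d\ge1$, and $\delta\in(0,1)$.

\textnormal{(i) Envelopes.}
A deterministic sieve function $f^*$ has coefficient
$\theta_d=(\beta_d,\gamma_d)$, and $\gamma_{d,e}\ne0$ exactly for
$e\in E$. The log density is differentiable, and each feature satisfies
the integration-by-parts formula
$\E\sum_i\partial_i(g_i\partial_i\psi_j)
=-\langle\psi_j,\log p_0\rangle_0$. For all $i,j$,
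\begin{gather*}
 g_i\le G,\qquad |g_i'|\le G_1,\qquad
 |\partial_i\psi_j|\le U,\qquad |\partial_i^2\psi_j|\le V,\\
 |\partial_if^*|\le T,\qquad |\partial_i(f^*-\log p_0)|\le H.
\end{gather*}
The associated error levels are
\[
 t_\Gamma=2GU^2\sqrt{\frac{2\log(4D^2/\delta)}n},\qquad
 t_w=2(GUT+G_1U+GV)\sqrt{\frac{2\log(4D/\delta)}n}+2GUH.
\]

\textnormal{(ii) Block conditioning.}
Write $a_0=\min_i\lambda_{\min}(A_i)$ and
$B_0=\max_{i,e}\|B_{i,e}\|_2$, and let $\phi_0$ and $M_0$ be the
smallest and largest eigenvalues among the blocks $C_{ee}$. With
$(e_A,e_B,e_\Phi)=(d,d^{3/2},d^2)\,t_\Gamma$, both
$\underline a=a_0-e_A$ and $\underline\phi=\phi_0-e_\Phi$ are positive.
Put $\overline M=M_0+e_\Phi$ and
\[
 e_S=e_\Phi+2\left\{\frac{e_B(2B_0+e_B)}{\underline a}
 +\frac{B_0^2e_A}{a_0\underline a}\right\},\qquad
 R_n=\left\{d+\frac{2(B_0+e_B)\sqrt d}{\underline a}\right\}t_w.
\]

\textnormal{(iii) Penalty level.}
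Let $s=|E|$, $\rho_d=\min_{e\in E}\|\gamma_{d,e}\|_2$,
$\underline\kappa=\lambda_{\min}(S_{EE})-se_S$, and
$\overline\mu=\max_{e\notin E}\|S_{eE}\|_2+\sqrt s\,e_S$. We require
$\underline\kappa>0$, $\lambda>0$, and
\begin{equation}\label{eq:conditions}
 \rho_d>\frac{\sqrt s}{\underline\kappa}
 \Bigl(R_n+\lambda\sqrt{\overline M}\Bigr),\qquad
 \frac{\overline\mu\sqrt{s\overline M}}
 {\underline\kappa\sqrt{\underline\phi}}
 +\frac{R_n}{\lambda\sqrt{\underline\phi}}
 \left(1+\frac{\overline\mu\sqrt s}{\underline\kappa}\right)<1.
\end{equation}
When $E=\mathcal E$, the second inequality is dropped. When
$E=\varnothing$, part (iii) asks only that
$\lambda\sqrt{\underline\phi}>R_n$.
\end{assumption}

\begin{theorem}[Edge recovery; \citealp{fan}, Theorems~2 and~S.2]
\label{th:main}
Under Assumption~\ref{ass}, with probability at least $1-\delta$ and
simultaneously for all $\lambda$ satisfying part \textnormal{(iii)},
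the P-WSM objective has exactly one minimizer, and its edge set is $E$.
If $s>0$, then also
$\|\widehat\gamma-\gamma_d\|_2\le
\sqrt s\,(R_n+\lambda\sqrt{\overline M})/\underline\kappa$.
\end{theorem}

Taking $\delta=\delta_n\to0$ gives selection consistency. The proof in
Appendix~\ref{app:main} also explains the second condition in
\eqref{eq:conditions}: deleting a false edge saves more than it costs
to transfer its contribution to the true edges. Since this transfer
improves every candidate, the minimum is attained whether or not
$\widehat\Gamma$ is invertible.

\subsection{Separation from Joint-WSM}

The following example is due to \citet{fan}. On $[0,1]^3$, take
$L_r(x)=\sqrt2\cos(\pi rx)$ and $g_i(x)=x^2(1-x)^2/4$. Let $Q$ be the
product law with marginal density $q\propto e^{2L_1}$, and let the true
law $P_\tau$ be given by
\begin{gather*}
 \frac{dP_\tau}{dQ}\propto
 \exp\{\tau h(x_1,x_2)+\tau h(x_2,x_3)\},\\
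 h(x,y)=L_1(x)L_1(y)+\sum_{r\ge2}2^{-r}L_r(x)L_r(y).
\end{gather*}
The mixed derivative $\partial_i\partial_j\log p_0$ vanishes
identically only for the pair $13$. Thus the conditional-independence
graph is $E=\{12,23\}$, and both edges have infinite expansions.

\begin{theorem}[Separation on a common interval]
\label{th:separation}
Fix $0<\tau\le10^{-8}$ and $0<\zeta<1/2$, and let
$d=\lceil\log n\rceil$. There is a constant $\lambda_0>0$, depending
only on $\tau$, such that for all large $n$ the following holds with
probability at least $1-n^{-2}$. The matrix $\widehat\Gamma$, and hence
each of its diagonal blocks, is positive definite. For every
$\lambda\in[n^{-\zeta},\lambda_0]$, both estimators exist uniquely,
P-WSM has edge set $E$, and Joint-WSM selects the edge $13$.
\end{theorem}

This contains Proposition~5 and Theorem~S.3 of \citet{fan}, which
assume $\lambda\in[n^{-1/4},n^{-1/8}]$ and
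$\tau\le\frac1{12}\log(1+e^{-8\sqrt2}/768000)<2\times10^{-12}$.
Appendix~\ref{app:separation} obtains the false edge from an explicit
descent direction. With $m=\int L_1q$, adding
$\{L_1(x_1)-m\}\{L_1(x_3)-m\}$ to a fit without that edge has almost no
first-order effect on the loss. It creates one interaction and shrinks
two main effects, and the joint penalty falls.

\section{Conclusion}
\label{sec:conclusion}

Both the success of P-WSM and the failure of Joint-WSM follow from
comparing a candidate with an explicit competitor. The competitor is a
projection onto the true edges in the recovery theorem, and a shift by
a recentered interaction in the separation example. We have not
revisited the other results of \citet{fan}, such as their sufficient
conditions for Joint-WSM or their Kullback--Leibler bounds.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Notation and preliminary identities}

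We write $\|\cdot\|_2$ for the Euclidean or spectral norm and
$\|\cdot\|_{\max}$ for the largest absolute entry. With
$w=\nabla M_n(\theta_d)$,
\begin{equation}\label{eq:expand}
 M_n(\theta_d+z)=M_n(\theta_d)+w^\top z
 +\tfrac12z^\top\widehat\Gamma z.
\end{equation}
For $f=\psi^\top\theta$, put $w(f)=w^\top\theta$. Then
$w(f)=P_n\xi_f$, where
\begin{equation}\label{eq:score}
 \xi_f=\sum_i\{(g_i\partial_if^*+g_i')\partial_if+g_i\partial_i^2f\},
 \qquad
 \E\xi_f=\langle f,f^*-\log p_0\rangle_0.
\end{equation}
The last equality is integration by parts. It is assumed in
Theorem~\ref{th:main}. In the other two theorems it holds because $p_0$
is $C^1$ and the weights are Lipschitz and vanish at the endpoints.

The first lemma gives the sampling event used by \citet{fan}. The
second is the usual variational inequality for a convex problem.

\begin{lemma}[Sampling event]\label{lem:event}
Under Assumption~\ref{ass}\textnormal{(i)}, with probability at least
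$1-\delta$ we have $\|\widehat\Gamma-\Gamma\|_{\max}\le t_\Gamma$ and
$\|w\|_{\max}\le t_w$.
\end{lemma}

\begin{proof}
A feature involves at most two variables. So the summands of a Gram
entry are bounded by $2GU^2$, while
$|\xi_{\psi_j}|\le2(GUT+G_1U+GV)$ and $|\E\xi_{\psi_j}|\le2GUH$. By
Hoeffding's inequality, an average of $n$ independent variables in
$[-c,c]$ deviates from its mean by more than $c\sqrt{2x/n}$ with
probability at most $2e^{-x}$. Take a union bound, with
$x=\log(4D^2/\delta)$ for the entries of $\widehat\Gamma$ and
$x=\log(4D/\delta)$ for those of $w$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:compare}
If $u$ minimizes $\frac12u^\top\Sigma u+\ell(u)$, with $\Sigma$
symmetric and $\ell$ convex, then
$\varphi^\top\Sigma u\le\ell(u-\varphi)-\ell(u)$ for every $\varphi$.
\end{lemma}

\begin{proof}
For $0<t\le1$, comparison with $u-t\varphi$ and convexity give
\[
 0\le-t\varphi^\top\Sigma u+\tfrac12t^2\varphi^\top\Sigma\varphi
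 +t\{\ell(u-\varphi)-\ell(u)\}.
\]
Divide by $t$ and let $t\downarrow0$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

Work on the event of Lemma~\ref{lem:event}, which does not involve
$\lambda$. The node--node, node--edge, and edge--edge blocks of
$\widehat\Gamma-\Gamma$ have Frobenius norms at most $e_A$, $e_B$, and
$e_\Phi$. In particular, $\widehat A\succeq\underline aI$ and
$\underline\phi I\preceq\Phi_e\preceq\overline MI$.

\emph{Step 1: profile the main effects.}
Put
\[
 W=\begin{pmatrix}-A^{-1}B\\I\end{pmatrix},\quad
 \widehat W=\begin{pmatrix}-\widehat A^{-1}\widehat B\\I\end{pmatrix},
 \quad\text{so that}\quad
 \Gamma W=\begin{pmatrix}0\\S\end{pmatrix},\quad
 \widehat\Gamma\widehat W=\begin{pmatrix}0\\\widehat S\end{pmatrix}.
\]
It follows that
$\widehat S=\widehat W^\top\widehat\Gamma\widehat W\succeq0$ and
\begin{equation}\label{eq:identity}
 \widehat S-S=W^\top(\widehat\Gamma-\Gamma)\widehat W.
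\end{equation}
This is the matrix form of the identity of \citet{ale} for
Dirichlet-to-Neumann maps; see \citet[equation~(2.24)]{erv} for a
discrete version.

Block column $e$ of $W$ consists of an identity block and two blocks,
at the endpoints of $e$, of norm at most $b=B_0/a_0$. The same holds
for $\widehat W$ with $\hat b=(B_0+e_B)/\underline a$. As
$\widehat A-A$ is block diagonal, every block of \eqref{eq:identity}
has norm at most
\[
 e_\Phi+2e_B(b+\hat b)+2e_Ab\hat b=e_S,
\]
where the equality uses $\underline a+e_A=a_0$. An $s\times s$ array of
such blocks has norm at most $se_S$, and a row of $s$ of them has norm
at most $\sqrt s\,e_S$. Hence, with $r=\widehat W^\top w$,
\begin{equation}\label{eq:bounds}
 \widehat S_{EE}\succeq\underline\kappa I,\qquad
 \max_{e\notin E}\|\widehat S_{Ee}\|_2\le\overline\mu,\qquad
 \max_e\|r_e\|_2\le(d+2\hat b\sqrt d)\,t_w=R_n.
\end{equation}
Write $\theta-\theta_d=\widehat Wu+(y,0)$, so that
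$u=\gamma-\gamma_d$. By \eqref{eq:expand}, the objective is the sum of
a quadratic in $y$ with Hessian $\widehat A\succ0$ and
\[
 F(u)=\tfrac12u^\top\widehat Su+\ell(u),\qquad
 \ell(u)=\sum_e\bigl\{r_e^\top u_e
 +\lambda\|\gamma_{d,e}+u_e\|_{\Phi_e}\bigr\}.
\]
The optimal $y$ is unique, so it remains to minimize $F$.

\emph{Step 2: project onto the true edges.}
The terms of $\ell$ with $e\in E$ sum to a Lipschitz function of $u_E$
with constant $\Lambda=\sqrt s\,(R_n+\lambda\sqrt{\overline M})$. Each
other term vanishes at $u_e=0$ and is at least
$(\lambda\sqrt{\underline\phi}-R_n)\|u_e\|_2$. Let $\Pi u$ be the
vector supported on $E$ with
\[
 (\Pi u)_E=u_E+\widehat S_{EE}^{-1}\sum_{e\notin E}\widehat S_{Ee}u_e.
\]
Since $\widehat S(u-\Pi u)$ vanishes on $E$, the vectors $\Pi u$ and
$u-\Pi u$ are $\widehat S$-orthogonal. So replacing $u$ by $\Pi u$ does
not increase the quadratic term. By \eqref{eq:bounds}, it moves $u_E$
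by at most
$(\overline\mu/\underline\kappa)\sum_{e\notin E}\|u_e\|_2$. Therefore
\begin{equation}\label{eq:projection}
 F(u)\ge F(\Pi u)+
 \Bigl(\lambda\sqrt{\underline\phi}-R_n
 -\frac{\overline\mu\Lambda}{\underline\kappa}\Bigr)
 \sum_{e\notin E}\|u_e\|_2 .
\end{equation}
The second inequality in \eqref{eq:conditions}, multiplied by
$\lambda\sqrt{\underline\phi}$, says exactly that the factor in
parentheses is positive. If $E=\varnothing$, take $\Pi=0$ and omit the
term containing $\Lambda$. If $E=\mathcal E$, then $\Pi=I$ and the sum
is absent.

On the vectors supported on $E$, the function $F$ is continuous and
strongly convex, so it has a unique minimizer $\hat u$ there. By
\eqref{eq:projection}, $\hat u$ is the unique global minimizer.

\emph{Step 3: keep the true edges.}
For $s>0$, Lemma~\ref{lem:compare} with $\varphi=\hat u$ gives
\[
 \underline\kappa\|\hat u\|_2^2\le\ell(0)-\ell(\hat u)
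 \le\Lambda\|\hat u\|_2.
\]
Thus $\|\widehat\gamma-\gamma_d\|_2\le\Lambda/\underline\kappa<\rho_d$,
and $\widehat\gamma_e\ne0$ for every $e\in E$. \qed

\section{Proof of Theorem~\ref{th:separation}}
\label{app:separation}

Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the product
law $Q$. Let $f^*$ be the truncation of $\log p_0$ to the sieve. Its
main effects equal $2L_1$, and $f^*_{13}=0$. Set
\[
 K=12000,\qquad \eta=2\times10^{-7},\qquad \alpha=\|L_1(x_1)\|,\qquad
 \lambda_0=\frac{\min(\alpha,\tau\|h\|)}{50K^2}.
\]

\emph{Step 1: compare with the product law.}
The six components $f_k$ of a sieve function $f=\psi^\top\theta$ are
orthogonal when $Q$ is replaced by the uniform law. Indeed, if two of
them share the variable $x_i$, then one has a second variable, absent
from the other, in which it integrates to zero. The largest and
smallest values of the density of $Q$ have ratio $e^{12\sqrt2}$, so
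\begin{equation}\label{eq:components}
 \sum_k\|f_k\|\le\sqrt6\,e^{6\sqrt2}\|f\|\le K\|f\|.
\end{equation}

Orthogonality of sines and cosines gives
$\int|\nabla f|^2dx\ge\|\theta\|_2^2$, whereas
$|\nabla f|^2\lesssim d^4\|\theta\|_2^2$ pointwise. For a small
constant $c$, a boundary layer of width $cd^{-4}$ thus carries at most
half of the integral. Outside it $g_i\gtrsim d^{-8}$, and hence
$\|\theta\|_1\le\sqrt D\|\theta\|_2\lesssim d^5\|f\|$.

Apply Lemma~\ref{lem:event} with $\delta=n^{-2}$, $U=O(d)$, $V=O(d^2)$,
$T=O(1)$, and $H=O(d2^{-d})$. Since $2^{-d}\le n^{-1/2}$, we have
$t_\Gamma+t_w=O(d^3n^{-1/2})$. On that event, all sieve functions
satisfy
\[
 |\langle f,\varphi\rangle_n-\langle f,\varphi\rangle_0|
 \lesssim d^{13}n^{-1/2}\|f\|\|\varphi\|,\qquad
 |w(\varphi)|\lesssim d^8n^{-1/2}\|\varphi\|.
\]
Moreover, $|h|\le3$ gives $|dP_\tau/dQ-1|\le e^{12\tau}-1<\eta$. So for
large $n$ and all $\lambda\ge n^{-\zeta}$,
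\begin{equation}\label{eq:close}
 |\langle f,\varphi\rangle_n-\langle f,\varphi\rangle|
 \le\eta\|f\|\|\varphi\|,\qquad
 |w(\varphi)|\le\eta\lambda\|\varphi\|.
\end{equation}
In particular $\widehat\Gamma\succ0$, and both estimators exist
uniquely.

\emph{Step 2: one inequality for both estimators.}
Let $\hat f$ be either estimator and put $u=\hat f-f^*$. Its penalty
$N$ is a seminorm with $N(f)\le(1+\eta)K\|f\|$. By \eqref{eq:expand}
and Lemma~\ref{lem:compare},
\[
 \langle u,\varphi\rangle_n+w(\varphi)
 \le\lambda\{N(\hat f-\varphi)-N(\hat f)\}.
\]
The choice $\varphi=u$ gives
$(1-\eta)\|u\|\le\lambda\{\eta+(1+\eta)K\}$, so $\|u\|\le2K\lambda$.
Using \eqref{eq:close} again, with $(2K+1)\eta<0.01$, we obtain
\begin{equation}\label{eq:test}
 \langle u,\varphi\rangle/\lambda
 \le N(\hat f-\varphi)-N(\hat f)+0.01\|\varphi\|
 \qquad\text{for every sieve function }\varphi.
\end{equation}

We test this on interactions recentered under $Q$, as in the
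decomposition of \citet{hoe}. Let $\E_j$ integrate $x_j$ against $q$.
For a sieve interaction $v(x_1,x_3)$, put $v^\circ=(I-\E_1)(I-\E_3)v$.
This differs from $v$ only by main effects and a constant, and
\[
 \nabla v^\circ=\bigl((I-\E_3)\partial_1v,\ 0,\ (I-\E_1)\partial_3v\bigr).
\]
If $f_{13}=0$, then $\partial_1f$ is free of $x_3$ and $\partial_3f$ is
free of $x_1$. Consequently,
\begin{equation}\label{eq:center}
 \|v^\circ\|\le\|v\|,\qquad
 \langle f,v^\circ\rangle=0\quad\text{whenever }f_{13}=0.
\end{equation}

\emph{Step 3: P-WSM recovers the graph.}
Take $v=\hat f_{13}$ and $\varphi=v^\circ$. Then $u-v^\circ$ has no
$13$ component, so $\langle u,v^\circ\rangle=\|v^\circ\|^2\ge0$. Main
effects are not penalized, so \eqref{eq:test} gives
$0\le-\|v\|_n+0.01\|v\|$. By \eqref{eq:close}, $v=0$. For $e\in E$,
\eqref{eq:components} gives $\|u_e\|\le2K^2\lambda\le\tau\|h\|/25$,
while $\|f_e^*\|\to\tau\|h\|$. Both true edges are therefore selected
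for large $n$.

\emph{Step 4: Joint-WSM selects a false edge.}
Take $v=L_1(x_1)L_1(x_3)$ and $m=\int L_1q$. This interaction and the
series below also underlie the dual calculation of \citet{fan}. Since
$|L_1|\le\sqrt2$, we have $\|v\|\le2\alpha$ and $m<2$. Also $m>1.1$.
To see this, write $m=Z'(2)/Z(2)$ with
$Z(t)=\int_0^1e^{tL_1}=\sum_{k\ge0}(t^2/2)^k/(k!)^2$. In
\[
 Z'(2)-1.1Z(2)=\sum_{k\ge0}(k-1.1)\frac{2^k}{(k!)^2},
\]
the first four terms add up to $1/45$ and the rest are positive.

Adding $v^\circ=v-mL_1(x_1)-mL_1(x_3)+m^2$ to $f^*$ creates the
interaction $v$ and lowers two main effects from $2L_1$ to $(2-m)L_1$.
Hence
\[
 N(f^*+v^\circ)-N(f^*)\le2\alpha\{(1+\eta)-m(1-\eta)\}\le-0.19\alpha.
\]
Replacing $f^*$ by $\hat f$ changes the left side by at most
$2N(u)\le5K^2\lambda\le0.1\alpha$. If $\hat f_{13}$ were zero, then
$\langle u,v^\circ\rangle=0$ by \eqref{eq:center}, and \eqref{eq:test}
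with $\varphi=-v^\circ$ would give $0\le(-0.19+0.1+0.02)\alpha$. This
is false, so $\hat f_{13}\ne0$. \qed

\section{Proof of Theorem~\ref{th:density}}
\label{app:density}

Let $f^*$ again be the truncation of $\log p_0$. Both bases satisfy
$|L_r|\le2$ and $|L_r'|\le r$. Summing the coefficient bounds shows
that $\log p_0$ is $C^1$ on the closed cube, that $\nabla f^*$ is
bounded uniformly in $d$, and that
\[
 \epsilon_d:=\|f^*-\log p_0\|_0\lesssim d^{2-\nu_1}+d^{2-\nu_2}.
\]
In particular, $p_0$ is bounded above and away from zero.

\emph{Step 1: absorb the weight.}
Let $\omega(x)=\cos(x/2)$ for the trigonometric basis and
$\omega(x)=1-(x/\pi)^2$ for monomials. In both cases
$\sqrt{g_i}\le\omega\le2\sqrt{g_i}$ and $|g_i'|\le\omega\le1$. For a
sieve function $f$, put $F_i=\omega(x_i)\partial_if$, so that
$\int F_i^2\lesssim\|f\|_0^2$.

In the first case, $F_i$ is a combination of exponentials
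$e^{\mathrm i(kx_i+lx_j)}$ with $k\in\mathbb Z+\frac12$ and
$l\in\mathbb Z$. In the second, it is a combination of Legendre
products $\mathsf P_k(x_i/\pi)\mathsf P_l(x_j/\pi)$. Here $j\ne i$ and
$|k|,|l|\le d+1$, and the factor in $x_j$ is absent if $p=1$. Either
family consists of $O(d^2)$ orthogonal functions, each bounded by
$O(d)$ after normalization. Hence
\begin{equation}\label{eq:two}
 \sup F_i^2\lesssim d^4\|f\|_0^2,\qquad
 \int\omega(x_i)(\partial_iF_i)^2\,dx\lesssim d^2\|f\|_0^2.
\end{equation}
The first bound is Cauchy--Schwarz. The second is Parseval's identity,
combined in the polynomial case with
$\int_{-1}^1(1-t^2)\mathsf P_k'\mathsf P_l'
=k(k+1)\int_{-1}^1\mathsf P_k\mathsf P_l$.

\emph{Step 2: bound the Gram matrix and the score.}
A sieve function with $\|f\|_0=0$ is constant and centered, so
$\Gamma\succ0$. By \eqref{eq:two},
$\Gamma^{-1/2}\widehat\Gamma\Gamma^{-1/2}$ is an average of $n$
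independent positive semidefinite $D\times D$ matrices with mean $I$
and norm at most some $R\lesssim d^4$. The matrix Chernoff inequality
\citep[Theorem~1.1]{tropp12} shows that such an average has an
eigenvalue below $1/2$ with probability at most $De^{-n/(8R)}$. Thus
$\widehat\Gamma\succeq\Gamma/2$ with probability tending to one.

Since $\omega^2\partial_i^2f=\omega\,\partial_iF_i-\omega'F_i$, we have
$|\xi_f|\lesssim\sum_i\{|F_i|+\omega(x_i)|\partial_iF_i|\}$. Hence
$\E\xi_f^2\lesssim d^2\|f\|_0^2$ by \eqref{eq:two}. Let
$\varphi_1,\dots,\varphi_D$ be a basis of the sieve that is orthonormal
for $\langle\cdot,\cdot\rangle_0$, and put
$\|w\|_*^2=\sum_kw(\varphi_k)^2$. Then \eqref{eq:score} and Bessel's
inequality give $\E\|w\|_*^2\lesssim d^2D/n+\epsilon_d^2$.

Finally, when $\widehat\Gamma\succeq\Gamma/2$, the normal equations for
$u=\hat f-f^*$ give
\[
 \tfrac12\|u\|_0^2\le\|u\|_n^2=-w(u)\le\|w\|_*\|u\|_0.
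\]
So $\|\hat f-\log p_0\|_0\le2\|w\|_*+\epsilon_d$, and Markov's
inequality finishes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Alessandrini(1988)]{ale}
Alessandrini, G. (1988). Stable determination of conductivity by
boundary measurements. \emph{Applicable Analysis} 27, 153--172.

\bibitem[Bach(2008)]{bach}
Bach, F. (2008). Consistency of the group lasso and multiple kernel
learning. \emph{Journal of Machine Learning Research} 9, 1179--1225.

\bibitem[Ervedoza and de~Gournay(2011)]{erv}
Ervedoza, S. and de Gournay, F. (2011). Uniform stability estimates for
the discrete Calder\'on problems. arXiv:1104.4858.

\bibitem[Fan et~al.(2026)]{fan}
Fan, X., Feng, R., Leng, C. and Wu, W. (2026). Weighted score matching
on bounded domains: nonparametric density estimation and interaction
graph recovery. arXiv:2610.39335.

\bibitem[Hoeffding(1948)]{hoe}
Hoeffding, W. (1948). A class of statistics with asymptotically normal
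distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.

\bibitem[Hyv\"arinen(2005)]{hyv}
Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models
by score matching. \emph{Journal of Machine Learning Research} 6,
695--709.

\bibitem[Janofsky(2018)]{jan}
Janofsky, E. (2018). Learning high-dimensional graphical models with
regularized quadratic scoring. arXiv:1809.05638.

\bibitem[Lee et~al.(2015)]{lee}
Lee, J.~D., Sun, Y. and Taylor, J.~E. (2015). On model selection
consistency of regularized M-estimators. \emph{Electronic Journal of
Statistics} 9, 608--642.

\bibitem[Lin et~al.(2016)]{lin}
Lin, L., Drton, M. and Shojaie, A. (2016). Estimation of
high-dimensional graphical models using regularized score matching.
\emph{Electronic Journal of Statistics} 10, 806--854.

\bibitem[Liu et~al.(2022)]{liu}
Liu, S., Kanamori, T. and Williams, D.~J. (2022). Estimating density
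models with truncation boundaries using score matching. \emph{Journal
of Machine Learning Research} 23(186), 1--38.

\bibitem[Tropp(2004)]{tropp04}
Tropp, J.~A. (2004). Greed is good: algorithmic results for sparse
approximation. \emph{IEEE Transactions on Information Theory} 50,
2231--2242.

\bibitem[Tropp(2006)]{tropp06}
Tropp, J.~A. (2006). Just relax: convex programming methods for
identifying sparse signals in noise. \emph{IEEE Transactions on
Information Theory} 52, 1030--1051. Corrigendum in volume 55 (2009).

\bibitem[Tropp(2012)]{tropp12}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random
matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.

\bibitem[Wainwright(2009)]{wain}
Wainwright, M.~J. (2009). Sharp thresholds for high-dimensional and
noisy sparsity recovery using $\ell_1$-constrained quadratic
programming (Lasso). \emph{IEEE Transactions on Information Theory} 55,
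2183--2202.

\bibitem[Yu et~al.(2019)]{yu}
Yu, S., Drton, M. and Shojaie, A. (2019). Generalized score matching
for non-negative data. \emph{Journal of Machine Learning Research}
20(76), 1--70.

\bibitem[Zhao and Yu(2006)]{zhao}
Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso.
\emph{Journal of Machine Learning Research} 7, 2541--2563.

\end{thebibliography}

\end{document}
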